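# The Registration Dimension of Entropic Matching Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic matching problem can be rewritten as a registration problem, in which all the non-convexity is carried by a transformation variable. Between sets of $N$ points, the known reformulations may use order $N^2$ parameters, as many as the matching itself. We ask how many parameters an *exact* reformulation needs, and answer up to logarithmic factors for bounded kernels with entropic regularization $\varepsilon$. For linear transformations the answer is $\min(N/\varepsilon,N^2)$. A Gaussian sketch achieves it, and Gromov–Wasserstein matching of an explicit graph with itself requires it. Piecewise linear transformations can be exponentially smaller: $O(\varepsilon^{-2})$ real parameters suffice for every $N$, together with a list of landmarks of $\widetilde O(\varepsilon^{-2}\log^2N)$ bits. The number of real parameters is optimal up to a constant, and the number of bits up to a factor $\log^2(e/\varepsilon)$.

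## 1 Introduction

Two objects can be aligned by optimizing a table of correspondences, or by optimizing a transformation that brings one onto the other. Much of the appeal of the second approach, registration, lies in its size. A rigid motion has six parameters however finely the shapes are sampled, and once it is fixed, the remaining problem is convex.

Houry, Genans, Feydy and Vialard (2026) showed that a matching objective with a difference-of-convex (DC) decomposition is implicitly a registration objective. This extends dual formulas for Gromov–Wasserstein (GW) with Euclidean costs (Zhang et al., 2024; Rioux et al., 2024; Sebbouh et al., 2024) and with costs of negative type (Houry, Feydy and Vialard, 2026). Rioux et al. (2026) give a related formula for all finite spaces. In the quadratic case, these constructions use one parameter for each concave direction of the energy. On graphs, this can be a constant fraction of all directions, so the advantage in size disappears.

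The usual remedy is to change the objective, for instance by truncating eigendecompositions. Approximation schemes for dense quadratic problems likewise accept an additive error, in exchange for a small rank (Frieze and Kannan, 1999; Alon et al., 2013) or a quasi-polynomial list of linearizations (Arora et al., 2002; Alon et al., 2014). Their size diverges as the error vanishes. Yet the entropic term used by most solvers is itself a source of convexity: when it is large enough, it removes the non-convexity altogether (Rioux et al., 2024). Koehler et al. (2022) exploit a similar effect to sample Ising models with few large eigenvalues. We ask how small the implicit registration can be made at a given regularization, *with no error at all*.

**Contribution.** We determine this size up to logarithmic factors. For inputs with $N$ points and kernels bounded by $1$, the bounds are as follows.

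| | Sufficient for every kernel | Necessary for some kernel |
|---|---|---|
| Linear: real parameters | $O(\varepsilon^{-1}N\log N)$ | $\Omega(\min(N/\varepsilon,N^2))$ |
| Piecewise linear: real parameters | $O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2})$ |
| Piecewise linear: bits, given $O(\varepsilon^{-2})$ real parameters | $O(\varepsilon^{-2}\log^2(e/\varepsilon)\log^2N)$ | $\Omega(\varepsilon^{-2}\log^2N)$ |

The first upper bound is a short application of compressed sensing. Our main results are the piecewise linear construction and the lower bounds, which hold for arbitrary convex terms and arbitrary penalties on the transformation.

**Notations.** The sets $\mathcal X,\mathcal Y$ have $N$ and $M$ points and carry positive probability weights $\alpha,\beta$. We write $\mathcal Z=\mathcal X\times\mathcal Y$ and $n=NM\ge2$. The set of probability vectors on $\mathcal Z$ is $\Delta$, and $\Pi(\alpha,\beta)\subset\Delta$ is the set of couplings. Norms and scalar products without subscript are Euclidean. The kernel $k$ is symmetric on $\mathcal Z^2$ with $|k|\le1$. For $v\in\mathbb R^{\mathcal Z}$ and a vector-valued function $B$ on $\mathcal Z$, we set
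$$Kv=\sum_{z}k(\cdot,z)v(z),\qquad Q(v)=\langle v,Kv\rangle,\qquad B[v]=\sum_zB(z)v(z).$$
The letters $c,C,N_0$ denote positive universal constants.

## 2 Exact Registration Forms of a Matching Problem

For $0<\varepsilon\le1$, we consider the objective
$$\mathcal E_{\mathcal R}(\pi)=F(\pi)+\mathcal R_0(\pi),\qquad F(\pi)=\tfrac12Q(\pi)+\varepsilon\,\mathrm{KL}(\pi\Vert\alpha\otimes\beta),$$
where $\mathcal R_0$ is convex with domain in $\Delta$. This covers the balanced problem, where $\mathcal R_0$ is the convex indicator of $\Pi(\alpha,\beta)$, as well as semi-balanced and fused problems. Our running example is GW, for which $k=(c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y'))^2$.

**Definition 1 (Registration form).** A registration form consists of a set $\mathcal T$ of transformations, costs $c_\Gamma\in\mathbb R^{\mathcal Z}$, a penalty $\mathbf S:\mathcal T\to\mathbb R$ and a convex function $\mathbf R$ such that
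$$\mathcal E_{\mathcal R}(\pi)=\min_{\Gamma\in\mathcal T}\ \langle c_\Gamma,\pi\rangle+\mathbf R(\pi)+\mathbf S(\Gamma)\qquad\text{for all }\pi\in\operatorname{dom}\mathcal R_0.\tag{1}$$
It has *type* $(r,J)$ if its costs lie in a union of $J$ affine spaces of dimension at most $r$. A cost is then described by $r$ real parameters and $\log_2J$ bits. The form is *linear* if $J=1$.

We require equality for every plan, since preserving only the optimal value would be vacuous: the convex envelope of $\mathcal E_{\mathcal R}$ does so with no parameter.

The form of Houry, Genans, Feydy and Vialard (2026) starts from a factorization
$$Q(v)=\|A[v]\|^2-\|B[v]\|^2\tag{2}$$
and takes $c_\Gamma=-\langle\Gamma,B(\cdot)\rangle$. It is linear, with $r=\operatorname{rank}B$.

To see why fewer parameters may suffice, note that at a positive plan $\pi\in\Delta$,
$$\nabla^2F(\pi)(v,v)=Q(v)+\varepsilon\,\mathcal I_\pi(v),\qquad \mathcal I_\pi(v):=\sum_z\frac{v(z)^2}{\pi(z)}.\tag{3}$$
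By Cauchy–Schwarz,
$$\langle g,v\rangle^2\le\|g\|_{L^2(\pi)}^2\,\mathcal I_\pi(v)\qquad\text{and}\qquad\|v\|_1^2\le\mathcal I_\pi(v).\tag{4}$$
The operator $g\mapsto K(g\pi)$ has Hilbert–Schmidt norm at most $1$ on $L^2(\pi)$. The Hessian therefore has at most $\varepsilon^{-2}$ negative eigenvalues. However, its negative directions move with $\pi$, and a registration form must account for all of them. The following lemma makes this constraint precise. We write
$$\operatorname{gap}(\pi,\pi')=\mathcal E_{\mathcal R}\big(\tfrac{\pi+\pi'}2\big)-\tfrac12\mathcal E_{\mathcal R}(\pi)-\tfrac12\mathcal E_{\mathcal R}(\pi').$$

**Lemma 1.** *If $\Gamma$ and $\Gamma'$ achieve the minimum in (1) within $\delta$, at $\pi$ and $\pi'$ respectively, then*
$$\operatorname{gap}(\pi,\pi')\le\tfrac14\langle c_\Gamma-c_{\Gamma'},\pi'-\pi\rangle+\delta .$$

All proofs are given in Appendix A.

## 3 Linear Registration by Random Sketching

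The transformation can be restricted to a random subspace without any loss, provided that the convex term is adjusted.

**Theorem 1.** *Assume (2) with $\max_z\|B(z)\|\le R$. Let $G$ be a matrix with $r\ge2592R^2\varepsilon^{-1}\log n$ rows and independent $\mathcal N(0,1/r)$ entries. With probability at least $1-Ce^{-cr}$, a linear registration form on $\mathcal T=\mathbb R^r$ is given by*
$$c_\Gamma(z)=-\langle\Gamma,GB(z)\rangle,\qquad\mathbf S(\Gamma)=\tfrac1{64}\|\Gamma\|^2,\qquad\mathbf R(\pi)=\mathcal E_{\mathcal R}(\pi)+16\|GB[\pi]\|^2 .$$
*One can always take $R^2=\sqrt n$. Hence every problem has a linear form with $O(\varepsilon^{-1}\sqrt{NM}\log(NM))$ parameters.*

For kernels with bounded embeddings, the number of parameters thus grows only logarithmically with the resolution. Graph matching behaves differently.

**A hard instance: the symplectic graph.** Let $N=4^m$ with $m\ge2$, and let $[\cdot,\cdot]$ be a non-degenerate alternating form on $\mathbb F_2^{2m}$. Join $x$ and $x'$ when $[x,x']=1$. We denote by $\mathrm{GW}_N$ the balanced entropic GW problem from this graph to itself, with uniform weights and with the adjacency matrix as base cost.

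**Theorem 2.** *If $\varepsilon\le1/48$, every linear registration form of $\mathrm{GW}_N$ has*
$$r\ \ge\ \min\Big(\frac N{96\,\varepsilon},\ \frac{N^2}{32}\Big).$$

On this instance, any factorization (2) has $\operatorname{rank}B\ge N^2/4$ (Appendix A.2). At fixed $\varepsilon$, sketching therefore saves a factor of nearly $N$, and no linear form saves substantially more.

## 4 Piecewise Linear Registration with Landmarks

To get below Theorem 2, the sketch must depend on the plan. We attach to each plan a short label that predicts where its negative curvature lies. Set
$$\lambda=\frac{10^{-8}\,\varepsilon^2}{\log^2(e/\varepsilon)},\qquad\ell=\log\frac1\lambda,\qquad t_s=\sqrt{\frac{2\ell}s},\qquad r=\Big\lceil\frac{2592}{\varepsilon^2}\Big\rceil .$$

**Landmarks and labels.** A *landmark* is a pair $a\in\mathcal Z$. For GW, the function $k(a,\cdot)$ measures the distortion of each correspondence relative to $a$. A *test* of length $s\geq1$ is a list $w$ of landmarks $a_1,\dots,a_s$ with signs $\xi_1,\dots,\xi_s$. It selects the set
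$$E_w=\Big\{z:\ \Big|\frac1s\sum_{i=1}^s\xi_i\,k(a_i,z)\Big|\ge2t_s\Big\}.$$
A *label* $\theta$ is a finite, possibly empty, list of tests, and $|\theta|$ is its total number of landmarks. It defines a probability vector and a score:
$$\nu_\theta(z)\propto\exp\Big(\sum_{w\in\theta}\mathbf 1_{E_w}(z)\Big),\qquad D_\theta(\pi)=-\langle\log\nu_\theta,\pi\rangle+\lambda|\theta| .$$
The score is affine in $\pi$, so it can enter a transport cost. Let $\Theta=\{\theta:|\theta|\le\lambda^{-1}\log n\}$.

**Local embeddings.** Consider the self-adjoint operator $g\mapsto K(g\nu_\theta)$ on $L^2(\nu_\theta)$. Let $\varphi_1,\dots,\varphi_r$ be orthonormal eigenfunctions for its $r$ eigenvalues of largest modulus, padded with zeros if $r>n$. Define
$$B_\theta(z)=\big(\langle k(z,\cdot),\varphi_i\rangle_{L^2(\nu_\theta)}\big)_{i\le r}\in\mathbb R^r .$$

**Theorem 3.** *Every problem admits a registration form on $\mathcal T=\Theta\times\mathbb R^r$ with*
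$$c_{\theta,\gamma}(z)=-\frac{18}\varepsilon\langle\gamma,B_\theta(z)\rangle-\frac{10}{\varepsilon\lambda}\log\nu_\theta(z),\qquad\mathbf S(\theta,\gamma)=\frac9\varepsilon\|\gamma\|^2+\frac{10}\varepsilon|\theta| .$$
*Its type $(r,J)$ satisfies $r=O(\varepsilon^{-2})$ and $\log J=O(\varepsilon^{-2}\log^2(e/\varepsilon)\log^2n)$.*

The costs and the penalty depend only on $k$ and $\varepsilon$. The same family serves all marginals, all convex constraints and all fused terms.

The score is a penalized description length in the sense of Barron and Cover (1991). That a near-optimal label imitates $\pi$ on every test is a boosting argument, as in Trevisan et al. (2009). We pass from tests to quadratic forms by Maurey sampling at several levels, an idea used for restricted isometries by Haviv and Regev (2016). These tools give approximations. The final identity is exact because their error only enters the Hessian, where the entropy absorbs it.

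**Optimality.** Both the continuous and the discrete part of the transformation are needed.

**Theorem 4.** *Let $\varepsilon\le1/48$.*

1. *For some $N<1/(2\varepsilon)$, the set of costs of any registration form of $\mathrm{GW}_N$ has Hausdorff dimension at least $\varepsilon^{-2}/256$.*
2. *For every even $N\ge\max(N_0,\varepsilon^{-10})$, there is a balanced problem on $N\times N$ points whose forms of type $(r,J)$ all satisfy*
$$\log J+4r\log N\ \ge\ c\,\varepsilon^{-2}\log^2N .$$
3. *For every $N=4^m\ge16$, the forms of type $(r,J)$ of $\mathrm{GW}_N$ all satisfy*
$$\log_2J+5r\log_2N\ \ge\ \tfrac12\log_2^2N-1 .$$

The first statement also applies to curved families of transformations. The second shows that when $r=O(\varepsilon^{-2})$ and $N$ is large, the labels of Theorem 3 cannot be shortened by more than a factor $O(\log^2(e/\varepsilon))$. Its kernel is not of GW type, but the third statement shows that GW already requires the growth in $\log^2N$.

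## 5 Conclusion

At fixed small regularization, the worst-case non-convexity of quadratic matching occupies about $N$ linear dimensions. It is nevertheless captured exactly by $O(\log N)$ landmarks and a bounded number of real parameters. These are results about representation: the inner problems are convex but are not plain optimal transport problems, and we claim no practical speed-up. We leave open the factors $\log N$ and $\log^2(e/\varepsilon)$ between our bounds, and the full trade-off between $r$ and $J$.

## A Proofs

Throughout, $\mathcal V$ is the space of matrices with zero row and column sums.

### A.1 Proofs of Section 2

**Proof of Lemma 1.** Let $\bar\pi=(\pi+\pi')/2$. Bound the minimum in (1) at $\bar\pi$ by the average over $\Gamma$ and $\Gamma'$, and use the convexity of $\mathbf R$:
$$\mathcal E_{\mathcal R}(\bar\pi)\le\tfrac12\big[\langle c_\Gamma,\bar\pi\rangle+\mathbf R(\pi)+\mathbf S(\Gamma)\big]+\tfrac12\big[\langle c_{\Gamma'},\bar\pi\rangle+\mathbf R(\pi')+\mathbf S(\Gamma')\big].$$
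The first bracket is at most $\mathcal E_{\mathcal R}(\pi)+\delta+\frac12\langle c_\Gamma,\pi'-\pi\rangle$. The second is at most $\mathcal E_{\mathcal R}(\pi')+\delta-\frac12\langle c_{\Gamma'},\pi'-\pi\rangle$. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 1.** We use Theorem 1 of Raskutti et al. (2010): if $X\in\mathbb R^{r\times n}$ has independent $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-Ce^{-cr}$,
$$\frac{\|Xv\|}{\sqrt r}\ge\frac14\|\Sigma^{1/2}v\|-9\Big(\max_j\Sigma_{jj}\,\frac{\log n}r\Big)^{1/2}\|v\|_1\qquad\text{for all }v .$$
Applying it to $X=\sqrt r\,GB$, rearranging and squaring gives
$$\|B[v]\|^2\le32\|GB[v]\|^2+2592R^2\frac{\log n}r\|v\|_1^2\le32\|GB[v]\|^2+\varepsilon\|v\|_1^2 .$$
By (2), (3) and (4), the function $F(\pi)+16\|GB[\pi]\|^2$ has a nonnegative Hessian at positive plans. By continuity it is convex on $\Delta$, so $\mathbf R$ is convex. Identity (1) follows from $\min_\Gamma\{\|\Gamma\|^2/64-\langle\Gamma,b\rangle\}=-16\|b\|^2$.

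For the last claim, split $K=K_+-K_-$ into its positive and negative parts, and take $A(z)=K_+^{1/2}e_z$ and $B(z)=K_-^{1/2}e_z$. Then
$$\|B(z)\|^2=\langle e_z,K_-e_z\rangle\le\|K_-e_z\|\le\|Ke_z\|\le\sqrt n.\qquad∎$$

**Structure of $\mathrm{GW}_N$.** Let $H(x,x')=(-1)^{[x,x']}$. This matrix is symmetric, with $H^2=NI$ and $\operatorname{tr}H=N$. The kernel is $k=\frac12(1-H(x,x')H(y,y'))$. Hence
$$Q(v)=-\tfrac N2\langle v,\mathcal Hv\rangle\quad\text{for }v\in\mathcal V,\qquad\text{where }\mathcal Hv:=HvH/N.\tag{5}$$
The map $\mathcal H$ is a self-adjoint isometry, and it fixes every matrix that commutes with $H$.

Let $\bar P$ be the orthogonal projector onto $\operatorname{span}(e_0,\mathbf 1)$. It is doubly stochastic, with $\bar P_{00}=1$ and $\bar P_{xy}=1/(N-1)$ for $x,y\neq0$. Since $He_0=\mathbf 1$ and $H\mathbf 1=Ne_0$, this plane is invariant under $H$, which has trace zero on it. Its orthogonal complement therefore splits into eigenspaces $V_\pm$ of $H$, with eigenvalues $\pm\sqrt N$ and dimensions
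$$d_\pm=\tfrac12(N\pm\sqrt N)-1,\qquad d_+\ge N/2,\qquad d_-\ge N/4 .$$
In particular,
$$Q(v)=-\tfrac N2\|v\|^2\quad\text{on }V_+\otimes V_+\subset\mathcal V.\tag{6}$$
This subspace has dimension at least $N^2/4$, and any $B$ in (2) must be injective on it.

The group $\mathrm{Sp}(2m,\mathbb F_2)$ acts by permutation matrices $P_\sigma$, which commute with $H$ and fix $e_0$ and $\mathbf 1$.

**Lemma 2.** *For $\sigma$ uniform in this group and any matrix $w$, we have $\mathbb E\langle P_\sigma-\bar P,w\rangle^2\le4\|w\|^2/N$.*

*Proof.* By Witt's extension theorem, the group has three orbits on ordered pairs of nonzero vectors: equal, distinct and orthogonal, and non-orthogonal. Its permutation representation on nonzero vectors thus has a commutant of dimension three. This representation is the sum of the constants, $V_+$ and $V_-$. These three summands are therefore absolutely irreducible and pairwise inequivalent.

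The matrix $P_\sigma-\bar P$ vanishes on $\operatorname{span}(e_0,\mathbf 1)$ and equals $P_\sigma$ on $V_\pm$. Let $w_\pm$ be the compression of $w$ to $V_\pm$. By Schur orthogonality, the expectation equals $\|w_+\|^2/d_++\|w_-\|^2/d_-$. ∎

**Proof of Theorem 2.** Assume $r\le N^2/32$. Let $W$ be the orthogonal projection onto $\mathcal V$ of the span of all differences $c_\Gamma-c_{\Gamma'}$, so that $\dim W\le r$. Let $v\in\mathcal V$ be orthogonal to $W$, and let $\pi$ be a positive coupling. Lemma 1 gives $\operatorname{gap}(\pi+tv,\pi-tv)\le0$ for small $t$, hence
$$Q(v)+\varepsilon\,\mathcal I_\pi(v)\ge0.\tag{7}$$

Set $u=(P_\sigma-\bar P)/N\in\mathcal V$, and let $h$ be its orthogonal projection onto $W$. Summing Lemma 2 over an orthonormal basis of $W$, we can fix $\sigma$ such that $\|h\|^2\le4r/N^3$. Take $v=u-h$. We have $\mathcal Hu=u$, $\langle u,h\rangle=\|h\|^2$ and $\|u\|^2=(N-2)/N^2$. By (5),
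$$-Q(v)\ge\frac N2\big(\|u\|^2-3\|h\|^2\big)\ge\frac12\Big(1-\frac2N-\frac{12r}{N^2}\Big)\ge\frac14 .$$

Now let $a=P_\sigma/N$, $b=\bar P/N$ and $\pi=(a+b+\alpha\otimes\beta)/3$. Entrywise, Cauchy–Schwarz gives
$$(a-b-h)^2\le(a+b+N^{-2})(a+b+N^2h^2).$$
Therefore $\mathcal I_\pi(v)\le3(2+N^2\|h\|^2)\le6+12r/N$. Inequality (7) yields $\frac14\le6\varepsilon+12\varepsilon r/N$. Since $6\varepsilon\le\frac18$, we obtain $r\ge N/(96\varepsilon)$. ∎

### A.3 Proofs of Section 4: the construction

We have $D_\theta\ge\lambda|\theta|$ on $\Delta$, and the empty label has score $\log n$. The minimum $D(\pi)$ of $D_\theta(\pi)$ over *all* labels is thus attained in $\Theta$. A label is encoded by giving, for each landmark, its position, its sign and whether it ends a test. Padding with blanks, we get
$$|\Theta|\le(4n+1)^{\lambda^{-1}\log n}.\tag{8}$$
For $\theta\in\Theta$, define
$$\mathcal C_\theta=\{\pi\in\Delta:\ D_\theta(\pi)<D(\pi)+\lambda\}.$$
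This set is cut out by finitely many strict affine inequalities, so it is convex and open in $\Delta$. Set $\eta=297\lambda\ell^2$. Since $1\le\ell\le23\log(e/\varepsilon)$, we have $37\eta\le\varepsilon^2/2$.

**Lemma 3.** *For all $\pi\in\mathcal C_\theta$ and $v\in\mathbb R^{\mathcal Z}$,*
$$\|Kv\|^2_{L^2(\pi)}\le36\,\|Kv\|^2_{L^2(\nu_\theta)}+\eta\,\|v\|_1^2 .$$

*Proof.* Write $\nu=\nu_\theta$. Appending a test $w$ of length $s$ to $\theta$ changes the score by
$$-\pi(E_w)+\log\big(1+(e-1)\nu(E_w)\big)+\lambda s.$$
This change exceeds $-\lambda$, because $\pi\in\mathcal C_\theta$. Hence every test satisfies
$$\pi(E_w)\le2\nu(E_w)+2\lambda s.\tag{9}$$

Normalize $\|v\|_1=1$ and put $g=Kv$, so that $|g|\le1$. Draw $a_1,\dots,a_s$ independently from $|v|$, and set $\xi_i=\operatorname{sign}v(a_i)$. For each $z$, the variables $\xi_ik(a_i,z)\in[-1,1]$ have mean $g(z)$. By Hoeffding's inequality, their average deviates from $g(z)$ by $t_s$ or more with probability at most $2e^{-st_s^2/2}=2\lambda$.

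Thus $\mathbb P(z\in E_w)\ge1-2\lambda$ if $|g(z)|\ge3t_s$, and $\mathbb P(z\in E_w)\le2\lambda$ if $|g(z)|<t_s$. Taking expectations in (9),
$$\pi(|g|\ge3t_s)\le2\nu(|g|\ge t_s)+8\lambda s .$$
Given $t\in(0,1]$, choose $s=\lceil2\ell/t^2\rceil\le4\ell/t^2$. Then $t/\sqrt2\le t_s\le t$, so
$$\pi(|g|\ge3t)\le2\nu(\sqrt2\,|g|\ge t)+32\lambda\ell/t^2 .$$
We use this bound for $t\ge\sqrt\lambda$, and the trivial bound $1$ for smaller $t$:
$$\|g\|_{L^2(\pi)}^2=18\int_0^1t\,\pi(|g|\ge3t)\,\mathrm dt\le9\lambda+36\|g\|^2_{L^2(\nu)}+288\lambda\ell^2 .\qquad∎$$

**Lemma 4.** *The function $F(\pi)+\frac9\varepsilon\|B_\theta[\pi]\|^2$ is convex on $\mathcal C_\theta$.*

*Proof.* Fix a positive $\pi\in\mathcal C_\theta$ and write $\nu=\nu_\theta$. The vector $B_\theta[v]$ lists the coordinates of $Kv$ along $\varphi_1,\dots,\varphi_r$. We first bound the remaining component of $Kv$.

Let $g$ be a unit vector of $L^2(\nu)$ orthogonal to these functions. The squared eigenvalues of the operator sum to at most $1$, so $\|K(g\nu)\|^2_{L^2(\nu)}\le1/r$. Moreover $\|g\nu\|_1\le1$. By the symmetry of $k$, (4) and Lemma 3,
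$$\langle g,Kv\rangle_{L^2(\nu)}^2=\langle K(g\nu),v\rangle^2\le\|K(g\nu)\|^2_{L^2(\pi)}\,\mathcal I_\pi(v)\le\Big(\frac{36}r+\eta\Big)\mathcal I_\pi(v).$$
Hence $\|Kv\|^2_{L^2(\nu)}\le\|B_\theta[v]\|^2+(36/r+\eta)\,\mathcal I_\pi(v)$. A second use of Lemma 3 and (4) gives
$$\|Kv\|^2_{L^2(\pi)}\le36\|B_\theta[v]\|^2+\Big(\frac{1296}r+37\eta\Big)\mathcal I_\pi(v)\le36\|B_\theta[v]\|^2+\varepsilon^2\mathcal I_\pi(v).$$
By (4) once more,
$$-Q(v)\le\frac\varepsilon2\mathcal I_\pi(v)+\frac1{2\varepsilon}\|Kv\|^2_{L^2(\pi)}\le\varepsilon\,\mathcal I_\pi(v)+\frac{18}\varepsilon\|B_\theta[v]\|^2 .$$
So the Hessian of the function is nonnegative at the positive plans of $\mathcal C_\theta$. These form a dense convex subset of $\mathcal C_\theta$, and we conclude by continuity. ∎

**Proof of Theorem 3.** Minimizing over $\gamma$ gives
$$\min_{\theta,\gamma}\ \langle c_{\theta,\gamma},\pi\rangle+\mathbf S(\theta,\gamma)=-\max_{\theta\in\Theta}b_\theta(\pi),\qquad b_\theta(\pi):=\frac9\varepsilon\|B_\theta[\pi]\|^2-\frac{10}{\varepsilon\lambda}D_\theta(\pi).$$
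So (1) holds with $\mathbf R=\mathcal R_0+F+\max_\theta b_\theta$. It remains to prove that $F+\max_\theta b_\theta$ is convex on $\Delta$.

Fix $\pi\in\Delta$, and call $\theta$ *active* if it attains the maximum at $\pi$. We have $\|B_\theta[\pi]\|\le\|K\pi\|_{L^2(\nu_\theta)}\le1$. Comparing an active label with a label of minimal score gives
$$\frac9\varepsilon-\frac{10}{\varepsilon\lambda}D_\theta(\pi)\ \ge\ b_\theta(\pi)\ \ge\ -\frac{10}{\varepsilon\lambda}D(\pi).$$
Thus $D_\theta(\pi)\le D(\pi)+0.9\lambda$, and $\pi\in\mathcal C_\theta$ for every active $\theta$.

Since $\Theta$ is finite, $\pi$ has a convex neighborhood in $\Delta$ that lies in all these sets and on which only active labels can attain the maximum. On this neighborhood, $F+\max_\theta b_\theta$ is the maximum of the functions $F+b_\theta$ over active $\theta$. Each of them is convex there, by Lemma 4 and because $D_\theta$ is affine. A locally convex function on a convex set is convex, so $\mathbf R$ is convex. The bound on $J=|\Theta|$ is (8). ∎

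### A.4 Proofs of Section 4: optimality

**Proof of Theorem 4(1).** Let $N$ be the largest power of $4$ with $N<1/(2\varepsilon)$. Then $N\ge16$ and $N\ge1/(8\varepsilon)$. By (3) and (6), the Hessian of $F$ at $\alpha\otimes\beta$ equals $(\varepsilon N^2-N/2)\|v\|^2$ on $V_+\otimes V_+$, and is negative definite there. On a small ball $U$ of the affine space $\alpha\otimes\beta+V_+\otimes V_+$, we therefore have $\operatorname{gap}(\pi,\pi')\ge\kappa\|\pi-\pi'\|^2$ for some $\kappa>0$.

Choose an optimal $\Gamma(\pi)$ for each $\pi\in U$. Lemma 1 gives $\|c_{\Gamma(\pi)}-c_{\Gamma(\pi')}\|\ge4\kappa\|\pi-\pi'\|$. So $U$ is a Lipschitz image of a subset of the costs, and $\dim U\ge N^2/4\ge\varepsilon^{-2}/256$. ∎

The other two statements rest on a volume argument, which needs no bound on the size of the costs.

**Lemma 5.** *Consider a balanced problem with uniform weights and $N=M\ge3$. Let $\varepsilon\le\tau\le1$, and let $\pi_1,\dots,\pi_L$ be couplings with $Q(\pi_i-\pi_{i'})\le-12\tau$ for $i\ne i'$. Then every form of type $(r,J)$ satisfies $L\le2J(4N^3/\tau)^r$.*

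*Proof.* Let $d=(N-1)^2=\dim\mathcal V$, and let $\mathbb B$ be the centered ball of radius $N^{-2}$ in $\mathcal V$. The sets
$$U_i=(1-\tfrac\tau4)\pi_i+\tfrac\tau4(\alpha\otimes\beta+\mathbb B)$$
are balls of radius $\rho=\tau/(4N^2)$ contained in $\Pi(\alpha,\beta)$.

Take $\pi\in U_i$ and $\pi'\in U_{i'}$ with $i\ne i'$, and put $v=\pi-\pi'$ and $v_0=\pi_i-\pi_{i'}$. Then $\|v-v_0\|_1\le\tau$, so
$$|Q(v)-Q(v_0)|\le\|v-v_0\|_1\|v+v_0\|_1\le4\tau.$$
The entropy of a midpoint exceeds the average of the two entropies by at most $\log2$. Hence
$$\operatorname{gap}(\pi,\pi')\ge-\tfrac18Q(v)-\varepsilon\log2\ge\tau-\varepsilon\log2>0.\tag{10}$$

Let $\mathcal T_j$ be the set of transformations whose cost lies in the $j$-th affine space. Let $\Omega_j$ be the set of couplings at which the infimum over $\mathcal T_j$ equals the minimum in (1). These sets cover $\Pi(\alpha,\beta)$. They are Borel, since infima of affine functions are upper semicontinuous. Let $W_j$ be the orthogonal projection onto $\mathcal V$ of the direction of the $j$-th affine space, let $q=\dim W_j\le r$, and let $p_j$ be the orthogonal projector onto $W_j$.

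If $\pi,\pi'\in\Omega_j$ and $p_j\pi=p_j\pi'$, Lemma 1 with $\delta\to0$ gives $\operatorname{gap}(\pi,\pi')\le0$. By (10), the sets $p_j(U_i\cap\Omega_j)$, $i\le L$, are therefore disjoint. They lie in a common unit ball of $W_j$, because every coupling is within distance $1$ of $\alpha\otimes\beta$.

Let $\omega_q$ be the volume of the unit ball of $\mathbb R^q$. Fubini's theorem, applied to compact subsets of the $U_i\cap\Omega_j$, and inner regularity give
$$\sum_i\operatorname{vol}_d(U_i\cap\Omega_j)\le\omega_q\,\omega_{d-q}\,\rho^{d-q}.$$
A product of balls of radii $d^{-1/2}$ and $(1-1/d)^{1/2}$ lies in the unit ball, and $(1-1/d)^{d/2}\ge\frac12$. Hence $\omega_q\omega_{d-q}\le2d^{q/2}\omega_d$. Summing over $j$ yields $L\,\omega_d\rho^d\le2J(\sqrt d/\rho)^r\,\omega_d\rho^d$. ∎

**Proof of Theorem 4(3).** Two distinct linear maps $\sigma,\sigma'$ differ on at least $N/2$ points. So $v=(P_\sigma-P_{\sigma'})/N$ satisfies $\|v\|^2\ge1/N$ and $\mathcal Hv=v$, and (5) gives $Q(v)\le-\frac12$. Apply Lemma 5 with $\tau=1/24$ and
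$$L=|\mathrm{Sp}(2m,\mathbb F_2)|=2^{m^2}\prod_{i=1}^m(4^i-1)\ge2^{2m^2}.$$
The claim follows from $2m^2=\frac12\log_2^2N$ and $96N^3\le N^5$. ∎

The dependence on $\varepsilon$ comes from a random sign matrix. The next lemma is in the spirit of the cover number bounds of Alon et al. (2014), but we need a separation that holds for every ordered pair.

**Lemma 6.** *Let $p$ exceed a universal constant, and let $p^{-1/10}\le\zeta\le\frac12$. There are a matrix $Y\in\{\pm1\}^{p\times p}$ and probability vectors $a_i,b_i$, $i\le L$, such that $\log L\ge c\,\zeta^{-2}\log^2p$ and*
$$a_i^\top Yb_i\ge\zeta,\qquad a_{i'}^\top Yb_i\le\zeta/2\quad(i'\ne i).$$

*Proof.* Let $s=\lfloor\log p/(18\zeta^2)\rfloor$. For large $p$, we have $\zeta^2s\ge\frac1{20}\log p\ge6$ and $s\le p^{1/5}\log p$. Draw $Y$ uniformly. For a set $S$ of $s$ rows, let $T(S)$ be the set of columns whose average over $S$ is at least $\zeta$. With probability tending to one, two properties hold.

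*(a) Every $T(S)$ has at least $\sqrt p$ elements.* The reverse Chernoff bound of Klein and Young (2015) states that an average of $s$ independent fair signs is at least $\zeta$ with probability at least $\exp(-9\zeta^2s/2)$, provided $\zeta\le\frac12$ and $\zeta^2s\ge6$. So $|T(S)|$ is binomial with mean at least $p^{3/4}$. It falls below half its mean with probability at most $\exp(-p^{3/4}/8)$, and there are at most $p^s$ sets $S$.

*(b) For all row sets $I$ and column sets $T$ with $1\le|I|\le|T|$, the entries in $I\times T$ sum to at most $3|T|\sqrt{|I|\log p}$.* By Hoeffding's inequality, a pair with $|T|=t$ fails with probability at most $p^{-9t/2}$. There are at most $p^{2t}$ such pairs.

Fix $Y$ with both properties. Let $a_S$ and $b_S$ be uniform on $S$ and $T(S)$, so that $a_S^\top Yb_S\ge\zeta$. Fix $S$, and put $g=Yb_S$ and $E=\{g>\zeta/4\}$. By (a) and (b),
$$\sum_{x\in I}g(x)\le3\sqrt{|I|\log p}\qquad\text{whenever }|I|\le\sqrt p.\tag{11}$$
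Any such $I$ contained in $E$ has $|I|<144\zeta^{-2}\log p<\lfloor\sqrt p\rfloor$. Hence $|E|<\sqrt p$.

Suppose that a set $S'$ of $s$ rows satisfies $a_{S'}^\top g>\zeta/2$. Then (11) gives $\zeta s/4<3\sqrt{|S'\cap E|\log p}$, so $|S'\cap E|>s/2880$. For a uniformly random $S'$ and large $p$, this event has probability at most
$$2^s(|E|/p)^{s/2880}\le2^sp^{-s/5760}\le p^{-s/6000}.$$
Draw $L=\lfloor p^{s/12000}\rfloor$ independent uniform sets. By a union bound over the $L(L-1)$ ordered pairs, all the required inequalities hold with positive probability. ∎

**Proof of Theorem 4(2).** Apply Lemma 6 with $p=N/2$ and $\zeta=24\varepsilon$. Take $\mathcal X=\mathcal Y=\mathbb Z/N\mathbb Z$ with uniform weights, and set
$$k\big((x,y),(x',y')\big)=\tilde k(y-x,\,y'-x'),\qquad\tilde k=-\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
Let $\mu_i=\frac12(a_i,b_i)$. The plans $\pi_i(x,y)=\mu_i(y-x)/N$ are couplings, and for $i\ne i'$,
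$$Q(\pi_i-\pi_{i'})=-\tfrac12(a_i-a_{i'})^\top Y(b_i-b_{i'})\le-\zeta/2=-12\varepsilon .$$
Lemma 5 with $\tau=\varepsilon$ gives $L\le2J(4N^3/\varepsilon)^r\le2JN^{4r}$. Since $\log L\ge c\,\varepsilon^{-2}\log^2N$, the claim follows after decreasing $c$. ∎
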